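# Evolution Strategies with Dimension-Free Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies (ES), that is, REINFORCE with a Gaussian policy over parameters, maximize the Gaussian smoothing of a black-box reward. Known guarantees need a number of queries that grows polynomially with the number of parameters, unless the reward has low-dimensional structure. We show that no such structure is needed. For every bounded measurable reward, ES finds an $\varepsilon$-stationary Gaussian policy with $O(\varepsilon^{-4})$ queries in any dimension, provided that each step lowers the exploration variance by the variance it adds to the iterate. The exploration variance only halves over the whole run. The rate is optimal among all algorithms, even for noiseless rewards. If the variance must stay fixed, a matched weight decay gives $O(\varepsilon^{-5})$ queries. With neither correction, the same update needs polynomially many queries in the dimension.

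## 1 Introduction

Black-box policy search trains a model from the rewards it earns, with no access to derivatives [1, 2, 3]. It is used when the reward comes from a simulator or a verifier, and so may be a discontinuous function of the parameters. The problem has the form

$$\max_{x\in\mathbb R^d}\Big[F_\sigma(x)\overset{\rm def}{=}\mathbb E\, f(x+\sigma\xi)\Big],\qquad \xi\sim\mathcal N(0,I_d),$$

where $d$ is the number of parameters, $f:\mathbb R^d\to[-1,1]$ is the mean reward, and $\sigma$ is the exploration scale. The basic method draws a population $\xi_1,\dots,\xi_N$ of standard Gaussian vectors, observes a reward $s_j$ at each point $x+\sigma\xi_j$, and iterates

$$x_{k+1}=x_k+\gamma\sigma\, G(x_k,\sigma),\qquad G(x,\sigma)\overset{\rm def}{=}\sum_{j=1}^N s_j\xi_j. \tag{1}$$

This is stochastic gradient ascent, since $\mathbb E\,G(x,\sigma)=N\sigma\nabla F_\sigma(x)$. As $F_\sigma$ need not be concave, the usual goal is an *$\varepsilon$-stationary* point, one with $\mathbb E\,\sigma^2\|\nabla F_\sigma(x)\|^2\le\varepsilon^2$. The quantity $\sigma\|\nabla F_\sigma\|$ is the gradient norm in the Fisher metric of the policy, and does not depend on the units of $x$.

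Each term of $G$ has squared norm of order $d$, so the standard analysis [5] gives $O(d\,\varepsilon^{-4})$ queries. Polynomial factors of $d$ also appear in the bounds for smoothed Lipschitz functions [6, 7], for methods that shrink $\sigma$ during the run [8], and for parameter-space exploration in reinforcement learning [9]. For Goldstein stationarity the dependence has been reduced to linear [10]. A linear factor is necessary for stochastic zeroth-order optimization of a convex $f$ itself [11].

**Gaps in the theory of evolution strategies.** These bounds say little about practice, where ES fine-tunes models with billions of parameters using a population of about thirty [4]. The usual explanation is that the task has a small intrinsic dimension [3]. Accordingly, theorems that weaken the dependence on $d$ assume sparsity [12], a low-dimensional active subspace [13], or a Hessian of small effective rank or trace [14, 15]. For product policies in common-payoff games, iteration counts independent of the number of agents are known with exact gradients [16]. To our knowledge it has remained open whether $\mathrm{poly}(1/\varepsilon)$ reward queries suffice for an arbitrary bounded reward.

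**Variance compensation.** We answer this question positively. The standard analysis treats the noise that (1) adds to the iterate as an error, and charges for its squared norm. We count this noise as part of the smoothing.

We first round each reward to $\pm1$ without bias. A step then has second moment exactly $\gamma^2\sigma^2 I$ per query. There are two ways to compensate for it. Over $K$ rounds, *ES with annealing* removes the same variance from the exploration:

$$x_{k+1}=x_k+\gamma\sigma\,G(x_k,\sigma_k),\qquad \sigma_k^2=\sigma^2\big(1+\gamma^2N(K-k)\big). \tag{2}$$

*ES with decay* keeps the exploration fixed and shrinks the iterate:

$$x_{k+1}=\frac{x_k+\gamma\sigma\,G(x_k,\sigma)}{\sqrt{1+\gamma^2N}},\qquad x_0\sim\mathcal N(0,\sigma^2I_d). \tag{3}$$

The origin in (3) can be placed anywhere, for example at pretrained weights.

Both corrections have relatives. Under uninformative rewards, $F_{\sigma_k}(x_k)$ in (2) is the martingale of Gaussian stochastic localization [17]. Livnat et al. [18] use a discrete counterpart, in which resampling preserves mean fitness and selection gains the first-level Fourier weight. The contraction in (3) is that of the preconditioned Crank–Nicolson sampler [19], for which dimension-free spectral gaps [20] and a gradient-flow limit [21] are known under regularity assumptions. What we add are finite-query optimization guarantees that need no regularity at all.

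## 2 Assumptions and Contributions

We ask only that the reward be bounded.

**Assumption 1.** The function $f:\mathbb R^d\to[-1,1]$ is Borel measurable.

The feedback may be noisy.

**Assumption 2.** A query at $y$ returns $R\in[-1,1]$ whose conditional mean, given $y$ and the past, is $f(y)$.

In (1)–(3), a reward $R$ is rounded to $s=1$ with probability $(1+R)/2$, and to $s=-1$ otherwise. For binary rewards this does nothing. We write $T=KN$ for the total number of queries, and $\hat k$ for an independent uniform index in $\{0,\dots,K-1\}$.

Our first result is that annealing makes every step an ascent step in expectation, under a stepsize condition that does not involve $d$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and run (2) from any $x_0$ with $0<\gamma\le\frac1{4N}$. Then for all $k<K$,

$$\mathbb E\big[F_{\sigma_{k+1}}(x_{k+1})\mid x_k\big]\ge F_{\sigma_k}(x_k)+\tfrac23\gamma N\sigma^2\|\nabla F_{\sigma_k}(x_k)\|^2. \tag{4}$$

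Consequently, $\mathbb E\,\sigma^2\|\nabla F_{\sigma_{\hat k}}(x_{\hat k})\|^2\le 3/(\gamma T)$.

All proofs are in the supplementary material.

**Corollary 1.** Take $\gamma=1/\sqrt T$ and $N\le K/16$. Then every $\sigma_k$ lies in $[\sigma,\sqrt2\sigma]$, and

$$\mathbb E\,\sigma^2\|\nabla F_{\sigma_{\hat k}}(x_{\hat k})\|^2\le\frac3{\sqrt T}.$$

So $O(\varepsilon^{-4})$ queries suffice. They can be made one at a time, or in $O(\varepsilon^{-2})$ rounds with a population of size $O(\varepsilon^{-2})$. The returned policy $\mathcal N(x_{\hat k},\sigma_{\hat k}^2I)$ has expected reward at least that of the initial policy.

In high dimension, Gaussians with slightly different scales are nearly singular. Stationarity at scale $\sigma_{\hat k}$ therefore need not carry over to a prescribed scale $\sigma$. The next theorem handles a prescribed scale.

**Theorem 2.** Let Assumptions 1 and 2 hold, and run (3) with $0<\gamma\le\frac1{4N}$. Then for all $k\le K$,

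$$\mathbb E F_\sigma(x_k)\ge \mathbb EF_\sigma(x_0)+\frac{\gamma N}{3}\sum_{t<k}\mathbb E\,\sigma^2\|\nabla F_\sigma(x_t)\|^2-7\gamma^2T-147\gamma^5T^3. \tag{5}$$

Consequently,

$$\mathbb E\,\sigma^2\|\nabla F_\sigma(x_{\hat k})\|^2\le\frac{6}{\gamma T}+21\gamma+441\gamma^4T^2.$$

**Corollary 2.** Take $\gamma=\frac14T^{-3/5}$ and $N\le T^{3/5}$. Then $\mathbb E\,\sigma^2\|\nabla F_\sigma(x_{\hat k})\|^2\le31\,T^{-2/5}$. So $O(\varepsilon^{-5})$ queries, made in $O(\varepsilon^{-2})$ rounds, give an $\varepsilon$-stationary point of $F_\sigma$ in any dimension.

Annealing also applies to the unbounded Lipschitz objectives of Nesterov and Spokoiny [6], whose bound is polynomial in $d$ even for fixed $\sigma$.

**Theorem 3.** Let $f$ be $L$-Lipschitz and bounded above, with exact values available. Run (2) with $N=1$, $T\ge2$ and $\gamma=1/\sqrt T$. In round $k$, use two queries to form the reward

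$$R=\operatorname{clip}_{[-1,1]}\left(\frac{f(x_k+\sigma_k\xi)-f(x_k-\sigma_k\xi)}{4\sigma L\sqrt{\log T}}\right).$$

Then, with $\Delta=\sup f-F_{\sqrt2\sigma}(x_0)$,

$$\mathbb E\|\nabla F_{\sigma_{\hat k}}(x_{\hat k})\|^2\le\frac{2L\Delta\sqrt{\log T}}{\sigma\sqrt T}+\frac{4L^2}{\sqrt T}.$$

These results concern the smoothed objective, which is the one ES optimizes, so they do not conflict with lower bounds such as [11]. If one takes $\sigma=\delta/\sqrt d$ to make $F_\sigma$ uniformly close to $f$, then Theorem 3 needs a number of queries nearly linear in $d$. In that regime it does not improve on the Goldstein guarantee of [10].

## 3 Lower Bounds

The rate in Corollary 1 cannot be improved by any algorithm.

**Theorem 4.** Let $T\ge1$ and $d\ge\lceil\sqrt T\rceil$. Consider any randomized algorithm that makes $T$ adaptive queries and returns $\hat x\in\mathbb R^d$ and $\hat\sigma\in[\sigma,\sqrt2\sigma]$. There is a Borel function $f:\mathbb R^d\to\{-1,1\}$ such that, even when queries return exact values of $f$,

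$$\mathbb E\,\sigma^2\|\nabla F_{\hat\sigma}(\hat x)\|^2\ge\frac1{300\sqrt T}.$$

Compensation is also needed, since no constant stepsize makes (1) dimension-free.

**Theorem 5.** Let $d\ge1200\,T^4\log(40T)$, and run (1) from $x_0=0$ with any $\gamma>0$. There is an $f$ satisfying Assumption 1 such that $\mathbb E\,\sigma^2\|\nabla F_\sigma(x_k)\|^2\ge\frac18$ for every $k<K$.

Thus (1) needs $\widetilde\Omega(d^{1/4})$ queries for constant accuracy in the worst case. When the variance may move within a factor of two, the optimal query complexity is $\Theta(\varepsilon^{-4})$ for all $d\ge\varepsilon^{-2}$. For an exactly prescribed variance we settle the dependence on $d$ but not the exponent of $1/\varepsilon$, which lies between 4 and 5.

---

# Supplementary Material

## 4 Basic Identities and Inequalities

Replacing $f$ by $f(\sigma\,\cdot)$, we take $\sigma=1$ in all proofs. Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$. Densities are relative to $\nu$, and $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle_\nu$ refer to $L^q(\nu)$ and $L^2(\nu)$. The letter $\zeta$, with or without an index, denotes a fresh standard Gaussian vector. The facts in this section are standard [26, 27].

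Every $g\in L^2(\nu)$ has an orthogonal Hermite expansion $g=\sum_{n\ge0}g_n$. Its *odd part* is $\frac12(g(z)-g(-z))=\sum_{n\text{ odd}}g_n(z)$. For $r\in[0,1]$, the noise operator is

$$U_rg(z)=\mathbb E\,g\big(rz+\sqrt{1-r^2}\,\zeta\big),\qquad U_rg=\sum_n r^ng_n. \tag{6}$$

It is self-adjoint, contracts every $L^q(\nu)$, and satisfies $U_rU_{r'}=U_{rr'}$. Let $w=rz+\sqrt{1-r^2}\,\zeta$. If $z$ has density $\rho$, then $w$ has density $U_r\rho$. If $z\sim\nu$, then $\mathbb E[g(z)\mid w]=U_rg(w)$.

For $g(z)=f(x+\tau z)$ we have $\int z\,g(z)\,d\nu=\tau\nabla F_\tau(x)$, and so

$$g_0=F_\tau(x),\qquad \|g_1\|_2=\tau\|\nabla F_\tau(x)\|. \tag{7}$$

For a random vector $w$, let $\mathrm{KL}(w)$ be the relative entropy of its law with respect to $\nu$. If $w$ has density $\rho$ and $\Phi$ is bounded, then

$$\mathrm{KL}(w)\le\|\rho-1\|_2^2, \tag{8}$$

$$\mathbb E\,\Phi(w)\le \mathrm{KL}(w)+\log\int e^\Phi\, d\nu. \tag{9}$$

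If $h$ is $\Lambda$-Lipschitz with mean zero under $\nu$, then

$$\|h\|_2\le\Lambda,\qquad \nu(|h|>t)\le2e^{-t^2/(2\Lambda^2)}. \tag{10}$$

For a standard Gaussian $\zeta\in\mathbb R^D$ and $0<\kappa<1$,

$$\mathbb P\big(\big|\|\zeta\|^2/D-1\big|>\kappa\big)\le2e^{-D\kappa^2/8}. \tag{11}$$

## 5 Five Lemmas

We begin with the exact law of one term of $G$. This is the usual construction of a skew-symmetric distribution [22], which also underlies the Barker proposal [23].

**Lemma 1.** Let $\xi\sim\nu$, and let $s\in\{-1,1\}$ satisfy $\mathbb E[s\mid\xi]=g(\xi)$. Then $s\xi$ has density $1+h$, where $h$ is the odd part of $g$.

*Proof.* We have $s\xi=z$ when $(\xi,s)$ equals $(z,1)$ or $(-z,-1)$. Since $\nu$ is symmetric, the density at $z$ is $\frac12(1+g(z))+\frac12(1-g(-z))$. $\square$

The second lemma replaces the usual smoothness inequality. It has no variance term.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $0<r\le\frac1{4N}$. Put $x^+=x+r\tau\,G(x,\tau)$ and $\tau_+=\tau\sqrt{1-r^2N}$. Then

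$$\mathbb EF_{\tau_+}(x^+)\ge F_\tau(x)+\tfrac23\,rN\tau^2\|\nabla F_\tau(x)\|^2.$$

*Proof.* Let $g(z)=f(x+\tau z)$, with odd part $h$. By Lemma 1, each vector $s_j\xi_j$ has conditional density $1+h$ given the earlier ones. Hence, for independent standard Gaussians $z_1,\dots,z_N$,

$$\mathbb EF_{\tau_+}(x^+)=\mathbb E\Big[\prod_{i=1}^N(1+h(z_i))\;g\Big(r\sum_{i=1}^Nz_i+\sqrt{1-r^2N}\,\zeta\Big)\Big].$$

Expand the product, and in each term merge the unused $z_i$ with $\zeta$. This gives

$$\mathbb EF_{\tau_+}(x^+)=\sum_{j=0}^N\binom NjA_j,\qquad A_j=\mathbb E\Big[\prod_{i=1}^jh(z_i)\;g\Big(r\sum_{i=1}^jz_i+\sqrt{1-r^2j}\,\zeta\Big)\Big].$$

We have $A_0=F_\tau(x)$. By (6) and $\|g\|_2\le1$,

$$A_1=\langle h,U_rg\rangle_\nu=\sum_{n\text{ odd}}r^n\|g_n\|_2^2,\qquad\text{so}\qquad r\|g_1\|_2^2\le A_1\le r. \tag{12}$$

For $j\ge2$, let $w_i=r\sqrt j\,z_i+\sqrt{1-r^2j}\,\zeta_i$. We may take $j^{-1/2}\sum_{i\le j}w_i$ as the argument of $g$ in $A_j$. Conditioning on $w_1,\dots,w_j$ and using $|g|\le1$, we get

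$$|A_j|\le\|U_{r\sqrt j}\,h\|_1^j\le\|U_{r\sqrt j}\,h\|_2^j.$$

Since $rj\le1$,

$$\|U_{r\sqrt j}\,h\|_2^2=\sum_{n\text{ odd}}(rj)^nr^n\|g_n\|_2^2\le rjA_1.$$

Now $\binom Nj\le N^j/j!$ and $j^{j/2}\le j!$. Therefore

$$\sum_{j\ge2}\binom Nj|A_j|\le\sum_{j\ge2}(N^2rA_1)^{j/2}\overset{(12)}{\le}N^2rA_1\sum_{j\ge2}(Nr)^{j-2}\le\frac{NA_1}3.$$

Thus $\mathbb EF_{\tau_+}(x^+)\ge F_\tau(x)+\frac23NA_1$. The claim follows from (12) and (7). $\square$

The next three lemmas are needed only for Theorem 2. The first is a known consequence of the analyticity of the Ornstein–Uhlenbeck semigroup on $L^q$ [24, 25]. We include the proof because we need the growth of the constant in $q$.

**Lemma 3.** For every integer $p\ge1$, all $0<a<b$ and all $\phi\in L^{2p}(\nu)$,

$$\|U_{e^{-a}}\phi-U_{e^{-b}}\phi\|_{2p}\le\sqrt p\,\log(b/a)\,\|\phi\|_{2p}.$$

*Proof.* Put $q=2p$. By density we may assume that $\phi$ is a nonzero polynomial. For complex $w$, define $P_w\phi=\sum_ne^{-nw}\phi_n$.

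Fix $|\theta|\le\pi/2$ and let $u=P_{te^{i\theta}}\phi$ for $t\ge0$. Then $\partial_tu=e^{i\theta}\mathcal Lu$, where $\mathcal L$ is the Ornstein–Uhlenbeck generator. Write $\bar u\nabla u=A+iB$ with real vectors $A$ and $B$. Since $u\ne0$ almost everywhere, Gaussian integration by parts gives

$$\begin{aligned}\frac{d}{dt}\|u\|_q^q&=-q\operatorname{Re}\Big(e^{i\theta}\int\nabla(|u|^{q-2}\bar u)\cdot\nabla u\,d\nu\Big)\\&=-q\int|u|^{q-4}\Big[\cos\theta\,\big((q-1)\|A\|^2+\|B\|^2\big)-(q-2)\sin\theta\;A\cdot B\Big]d\nu.\end{aligned}$$

The bracket is at least $\big(2\sqrt{q-1}\cos\theta-(q-2)|\sin\theta|\big)\|A\|\|B\|$. This is nonnegative when $|\sin\theta|\le2\sqrt{q-1}/q$, and in particular when $|\sin\theta|\le1/\sqrt p$. Hence $\|P_w\phi\|_q\le\|\phi\|_q$ on the closed sector $|\arg w|\le\arcsin(1/\sqrt p)$.

For real $t>0$, this sector contains the disc with center $t$ and radius $t/\sqrt p$. Cauchy's formula gives $\|\partial_tP_t\phi\|_q\le\sqrt p\,\|\phi\|_q/t$. Integrating over $t\in[a,b]$ proves the lemma. $\square$

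The fourth lemma bounds the reward lost in one decay step. At an individual point this loss can be large. On average it is small, provided that a smoothed copy of the iterate has moderate relative entropy.

**Lemma 4.** Let Assumption 1 hold, and let $0<\beta\le\frac1{16}$. For every random vector $x$,

$$\mathbb E\Big[F_{\sqrt{1-\beta}}\big(\sqrt{1+\beta}\,x\big)-F_1(x)\Big]\le7\beta\sqrt{1+\mathrm{KL}\big(\tfrac{\sqrt3}2x+\tfrac12\zeta\big)}.$$

*Proof.* Let $\phi(z)=f(\sqrt2z)$. By (6), the expression in brackets is

$$\big(U_{\sqrt{(1+\beta)/2}}\,\phi-U_{\sqrt{1/2}}\,\phi\big)(x)=U_{\sqrt3/2}\,\psi(x),$$

where

$$\psi=U_{e^{-a}}\phi-U_{e^{-b}}\phi,\qquad a=\tfrac12\log\tfrac{3}{2(1+\beta)},\qquad b=\tfrac12\log\tfrac32.$$

Its expectation is therefore $\mathbb E\,\psi(w)$, with $w=\frac{\sqrt3}2x+\frac12\zeta$.

We have $a\ge\frac12\log\frac{24}{17}>\frac16$ and $b-a\le\beta/2$. Hence $\log(b/a)\le3\beta$, and Lemma 3 gives $\|\psi\|_{2p}^{2p}\le(9\beta^2p)^p$. Using $p!\ge(p/e)^p$,

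$$\int\exp\Big(\frac{\psi^2}{18e\beta^2}\Big)d\nu\le\sum_{p\ge0}2^{-p}=2.$$

By (9), $\mathbb E\,\psi(w)^2\le18e\beta^2(\mathrm{KL}(w)+\log2)$. Since $18e<49$, the Cauchy–Schwarz inequality finishes the proof. $\square$

The last lemma bounds this relative entropy by the gradients met so far.

**Lemma 5.** Let Assumptions 1 and 2 hold, and let $x_k$ be generated by (3). Put $\omega=\gamma^2T$ and $W_k=N\sum_{t<k}\mathbb E\|\nabla F_1(x_t)\|^2$. Then for $1\le k\le K$,

$$\mathrm{KL}\big(\tfrac{\sqrt3}2x_k+\tfrac12\zeta\big)\le3\omega W_k+27\omega^3T.$$

*Proof.* Let $m=kN$, and list the vectors $s_j\xi_j$ of the first $k$ rounds in order as $z_1,\dots,z_m$. By induction on (3),

$$x_k=a_0x_0+\sum_{i=1}^ma_iz_i,$$

where the coefficients are deterministic, $\sum_{i=0}^ma_i^2=1$, and $0<a_i\le\gamma$ for $i\ge1$.

We divide the smoothing noise among the increments by writing $\zeta=m^{-1/2}\sum_{i=1}^m\zeta_i$. Set $w_0=x_0$ and $b_0=\frac{\sqrt3}2a_0$. For $i\ge1$, set

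$$b_i=\sqrt{\tfrac34a_i^2+\tfrac1{4m}},\qquad r_i=\frac{\sqrt3\,a_i}{2b_i},\qquad w_i=r_iz_i+\sqrt{1-r_i^2}\,\zeta_i.$$

Then

$$\tfrac{\sqrt3}2x_k+\tfrac12\zeta=\sum_{i=0}^mb_iw_i,\qquad\sum_{i=0}^mb_i^2=1,\qquad r_i^2\le\min\{1,3\omega\}.$$

The map $(w_i)\mapsto\sum_ib_iw_i$ sends $\nu^{\otimes(m+1)}$ to $\nu$. By data processing, it suffices to bound the relative entropy of $(w_0,\dots,w_m)$ with respect to $\nu^{\otimes(m+1)}$.

Let $\mathcal F_i$ be generated by $x_0,z_1,\zeta_1,\dots,z_i,\zeta_i$. Since $w_0\sim\nu$, the chain rule and convexity bound that relative entropy by

$$\sum_{i=1}^m\mathbb E\,\mathrm{KL}(w_i\mid\mathcal F_{i-1}).$$

Suppose $z_i$ belongs to round $t$. Let $g=f(x_t+\cdot)$, with odd part $h$. By Lemma 1, the conditional density of $w_i$ given $\mathcal F_{i-1}$ is $1+U_{r_i}h$. Therefore

$$\mathrm{KL}(w_i\mid\mathcal F_{i-1})\overset{(8)}{\le}\sum_{n\text{ odd}}r_i^{2n}\|g_n\|_2^2\le r_i^2\|g_1\|_2^2+r_i^6\overset{(7)}{\le}3\omega\|\nabla F_1(x_t)\|^2+27\omega^3.$$

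Take expectations and sum over $i\le m\le T$. $\square$

## 6 Proof of Theorem 1

Apply Lemma 2 with $\tau=\sigma_k$ and $r=\gamma/\sigma_k$. Since $\sigma_k\ge1$, we have $r\le\frac1{4N}$. Moreover $\tau_+^2=\sigma_k^2-\gamma^2N=\sigma_{k+1}^2$ and $r\tau^2=\gamma\sigma_k\ge\gamma$. This proves (4). Taking expectations and summing over $k<K$,

$$\tfrac23\gamma T\;\mathbb E\|\nabla F_{\sigma_{\hat k}}(x_{\hat k})\|^2\le\mathbb EF_{\sigma_K}(x_K)-F_{\sigma_0}(x_0)\le2.\qquad\square$$

## 7 Proof of Theorem 2

Let $\beta=\gamma^2N\le\frac1{16}$, so that $x_t+\gamma G(x_t,1)=\sqrt{1+\beta}\,x_{t+1}$. Lemma 2 with $\tau=1$ and $r=\gamma$ gives

$$\mathbb EF_{\sqrt{1-\beta}}\big(\sqrt{1+\beta}\,x_{t+1}\big)\ge\mathbb EF_1(x_t)+\tfrac23\gamma N\,\mathbb E\|\nabla F_1(x_t)\|^2.$$

For $t<k$, apply Lemmas 4 and 5 to $x_{t+1}$. Since $W_{t+1}\le W_k$,

$$\mathbb EF_1(x_{t+1})\ge\mathbb EF_1(x_t)+\tfrac23\gamma N\,\mathbb E\|\nabla F_1(x_t)\|^2-7\beta\sqrt{1+3\omega W_k+27\omega^3T}.$$

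Sum over $t<k$. Using $k\beta\le\omega$ and the subadditivity of the square root,

$$\mathbb EF_1(x_k)-\mathbb EF_1(x_0)\ge\tfrac23\gamma W_k-7\omega-7\sqrt{3\omega^3W_k}-7\sqrt{27\omega^5T}.$$

By the AM–GM inequality and the identity $T=\omega/\gamma^2$,

$$7\sqrt{3\omega^3W_k}\le\frac\gamma3W_k+\frac{441}4\cdot\frac{\omega^3}\gamma,\qquad7\sqrt{27\omega^5T}\le36.4\,\frac{\omega^3}\gamma.$$

Since $\omega^3/\gamma=\gamma^5T^3$, this proves (5). For the second claim, take $k=K$, use $|F_1|\le1$, and divide by $\gamma T/3$. $\square$

## 8 Proof of Theorem 3

Condition on $x_k$. Let $g(z)=f(x_k+\sigma_kz)$, with odd part $h$, and put

$$r=\gamma/\sigma_k,\qquad\Lambda=\sqrt2L,\qquad M=\Lambda\sqrt{2\log T}.$$

Let $\bar h$ be $h$ clipped to $[-M,M]$. The reward is the odd function $\bar h(\xi)/M$, so by Lemma 1 the vector $s\xi$ has density $1+\bar h/M$. Since $F_{\sigma_{k+1}}(x_k+\gamma z)=U_rg(z)$,

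$$\mathbb E\big[F_{\sigma_{k+1}}(x_{k+1})\mid x_k\big]-F_{\sigma_k}(x_k)=\frac{\langle\bar h,U_rh\rangle_\nu}M\ge\frac rM\Big(\|g_1\|_2^2-\|h-\bar h\|_2\|h\|_2\Big).$$

The function $h$ is $\Lambda$-Lipschitz with mean zero. By (10), $\|h\|_2\le\Lambda$ and

$$\|h-\bar h\|_2^2\le\int_0^\infty4u\,e^{-(M+u)^2/(2\Lambda^2)}\,du\le4\Lambda^2e^{-M^2/(2\Lambda^2)}=\frac{4\Lambda^2}T.$$

Using (7) and $r\le\gamma\le r\sigma_k^2$, the expected increase in round $k$ is at least

$$\frac\gamma M\Big(\|\nabla F_{\sigma_k}(x_k)\|^2-\frac{4L^2}{\sqrt T}\Big).$$

The expected increases sum to at most $\Delta$. Substituting $\gamma=1/\sqrt T$ and $M=2L\sqrt{\log T}$ gives the claim. $\square$

## 9 Proof of Theorem 4

We use Assouad's method, with the reward noise frozen into the function. Let $n=\lceil\sqrt T\rceil\le2\sqrt T$. For a uniformly random $b\in\{0,1\}^n$, define

$$f^b(y)=\frac1{2n}\sum_{i=1}^n\sin\big(y_i+\tfrac\pi2b_i\big).$$

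Its smoothing satisfies

$$\|\nabla F^b_\tau(x)\|^2=\frac{e^{-\tau^2}}{4n^2}\sum_{i=1}^n\cos^2\big(x_i+\tfrac\pi2b_i\big).$$

Split the torus $(\mathbb R/2\pi\mathbb Z)^n$ into $M^n$ equal half-open cubes. Give each cube an independent sign whose mean is the value of $f^b$ at its center. Let $f(y)$ be the sign of the cube containing $(y_1,\dots,y_n)$ modulo $2\pi$, and run the algorithm on $f$.

Fix $b$ and $b'$ that differ only in bit $i$, with $b_i=0$. Compare the two laws of the transcript, averaged over the signs. A query to a cube seen before contributes no relative entropy. A query to a new cube returns a sign with mean $u$ or $u'$, where $|u|,|u'|\le\frac12$ and $|u-u'|\le\frac{\sqrt2}{2n}$. It contributes at most

$$\frac{(u-u')^2}{1-u'^2}\le\frac2{3n^2}.$$

By the chain rule and Pinsker's inequality, the two laws of the output are within total variation $3^{-1/2}$. Hence

$$\mathbb E_b\cos^2\hat x_i+\mathbb E_{b'}\sin^2\hat x_i\ge1-3^{-1/2}.$$

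Average over such pairs, sum over $i$, and use $\hat\sigma^2\le2$. This gives

$$\mathbb E\|\nabla F^b_{\hat\sigma}(\hat x)\|^2\ge\frac{e^{-2}(1-3^{-1/2})}{8n}\ge\frac1{280\sqrt T}. \tag{13}$$

It remains to pass from $f^b$ to $f$. Let $c_\ell$, for $\ell\in\mathbb Z^n$, be the Fourier coefficients of $f-f^b$ on the torus. The signs are independent given $b$, and on each cube $f^b$ is within $\pi/(2M)$ of its value at the center. So for every $\ell$,

$$(\mathbb E|c_\ell|^2)^{1/2}\le M^{-n/2}+\frac{\pi}{2M}.$$

Moreover,

$$\sup_{x,\;\tau\ge1}\|\nabla F_\tau(x)-\nabla F^b_\tau(x)\|\le\sum_{\ell\in\mathbb Z^n}\|\ell\|\,e^{-\|\ell\|^2/2}\,|c_\ell|.$$

The right side tends to zero in mean square as $M\to\infty$. For large $M$, (13) and Minkowski's inequality give $\mathbb E\|\nabla F_{\hat\sigma}(\hat x)\|^2\ge1/(300\sqrt T)$. This holds on average over $f$, and hence for some fixed $f$. $\square$

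## 10 Proof of Theorem 5

Queries return exact values, which (1) then rounds. Superscripts denote coordinates.

Suppose first that $\gamma T\le\frac12$, and take $f(y)=\sin y^{(1)}$. The coordinate $x_k^{(1)}$ is $\gamma$ times a sum of at most $T$ variables with second moment 1. So $\mathbb E(x_k^{(1)})^2\le\frac14$, and

$$\mathbb E\|\nabla F_1(x_k)\|^2=e^{-1}\,\mathbb E\cos^2x_k^{(1)}\ge\frac3{4e}>\frac18.$$

Now suppose that $\gamma T>\frac12$. We construct a reward that reads the round number from the norm of the query. Write $y=(y^{(0)},\dots,y^{(K-1)},y')$, where $y'\in\mathbb R^D$ and $D=d-K$. For $k<K$, put

$$v_k=1+kN\gamma^2,\qquad\kappa=\frac1{12T^2},\qquad S_k=\Big\{y':\Big|\frac{\|y'\|^2}{Dv_k}-1\Big|\le\kappa\Big\}.$$

The shells $S_k$ are disjoint, because

$$\frac{v_{k+1}}{v_k}=1+\frac1{k+1/(N\gamma^2)}\ge1+\frac1{5T^2}>\frac{1+\kappa}{1-\kappa}.$$

Hence $f(y)=\sum_{k<K}\mathbf 1[y'\in S_k]\sin y^{(k)}$ satisfies Assumption 1. Let $p_k(x)=\mathbb P(x'+\zeta'\in S_k)$. Differentiating in the coordinate $x^{(k)}$ gives

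$$\|\nabla F_1(x)\|^2\ge e^{-1}\cos^2(x^{(k)})\,p_k(x)^2. \tag{14}$$

Consider an auxiliary run $\tilde x_k$ in which the reward in round $k$ is $\sin y^{(k)}$, whatever the value of $y'$. Given the past, a sign in round $k$ depends on its Gaussian vector only through coordinate $k$. The other coordinates of the increments $s_j\xi_j$ are therefore fresh standard Gaussians. This has two consequences.

First, $\tilde x_k^{(k)}$ is a centered Gaussian, so $\mathbb E\cos^2\tilde x_k^{(k)}\ge\frac12$.

Second, each query of round $k$ has $y'\sim\mathcal N(0,v_kI_D)$. Since $D\ge1152\,T^4\log(40T)$, inequality (11) shows that it misses $S_k$ with probability at most $\delta=\frac1{20T}$.

Together these give

$$\mathbb E\big[\cos^2(\tilde x_k^{(k)})\,p_k(\tilde x_k)^2\big]\ge\tfrac12-2\delta.$$

Drive the true and auxiliary runs with the same Gaussian vectors and rounding variables. They coincide unless some auxiliary query misses its shell, which has probability at most $T\delta$. By (14),

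$$\mathbb E\|\nabla F_1(x_k)\|^2\ge e^{-1}\big(\tfrac12-2\delta-T\delta\big)\ge\frac{7}{20e}>\frac18.\qquad\square$$
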